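\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Stability criterion and entropy blow-up for actor-critic]{Mirror descent actor-critic without realisability: an exact stability criterion and entropy blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

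\begin{document}

\begin{abstract}
We determine when on-policy mirror descent actor-critic with a linear temporal difference (TD) critic is uniformly stable for entropy regularised MDPs on Polish spaces. No realisability is assumed, and the criterion involves neither the cost nor the features. If the state occupancy measures are uniformly integrable, then one TD step per policy update drives the iterates into a fixed bounded set, for every bounded feature map, discount factor and ratio of step sizes. If they are not, then a single feature defeats every schedule of TD steps, including an exactly solved critic. For the scalar linear Gaussian system we exhibit a smooth bounded feature with which the relative entropy and the value diverge exponentially from every initialisation. Thus in continuous action spaces entropy regularisation can make on-policy linear TD control diverge. The stability and divergence results extend to sampled transitions. In the stable case we also prove a last-iterate guarantee that is quadratic in the approximation error.
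\end{abstract}

\maketitle

\section{Introduction}

Many reinforcement learning algorithms for continuous control combine an actor that improves a stochastic policy, a critic trained by temporal difference (TD) learning, and an entropy term in the objective~\cite{sac}. The first thing to establish about such a scheme is that its iterates stay bounded.

For linear critics, divergence is usually attributed to off-policy training~\cite{baird,suttonbarto}. On-policy TD is stable for a fixed policy~\cite{tvr}, and SARSA stays bounded although its policy changes~\cite{gordon}. This rests on the cost being bounded. With entropy regularisation the critic also evaluates the relative entropy of the policy, which is unbounded when there are infinitely many actions. A large critic then gives a concentrated policy, whose large relative entropy may give a still larger critic.

Zorba, \v{S}i\v{s}ka and Szpruch~\cite{zss-flow,zss} identified this feedback as the main obstacle to analysing mirror descent actor-critic in general spaces. They asked how many TD steps per policy update are needed to control it for all discount factors. Their results leave open whether the entropy can blow up at all, and what happens at realistic discount factors when the critic cannot represent every value function.

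This paper answers these questions. The number of TD steps turns out to be irrelevant. What matters is whether the agent can steer the state into events that are arbitrarily rare under the reference policy. If it cannot, one TD step is enough for all features. If it can, then for some feature no number of steps gives a bound independent of the initialisation.

\subsection{Related works}
The closest work is~\cite{zss}, which proves stability in three situations: finitely many actions (Corollary~3.2 there), a discount factor that is small relative to the feature covariance (Theorem~3.4), and $Q^\pi_\tau$-realisability with a logarithmically growing number of TD steps (Theorem~4.4). For the continuous-time flow and general discount factors, \cite{zss-flow} bounds the growth of the iterates by an exponential. A mirror descent form of soft actor-critic is analysed in~\cite{zv}. For finite MDPs, \cite{clsw} proves linear convergence with one TD step and fixed update weights, and \cite{labbi} treats a sampled actor-critic. Linear function approximation with finitely many actions is studied in~\cite{cayci}. In these last three works the regulariser is bounded.

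For unregularised linear TD control with finitely many actions, see~\cite{dfvr,gordon,meyn} for boundedness and existence of fixed points. We show that both can fail with entropy and continuous actions. As in the off-policy counterexample of~\cite{baird}, our instability is produced by extrapolation, but here the training distribution is on-policy.

Our stability proof combines the coercivity of on-policy TD~\cite{tvr}, in the discounted form of~\cite{zss-flow}, with the Laplace principle~\cite{de}. Examining the recursion at large scales is the idea of~\cite{bm}. Compactness of occupancy measures is a classical tool for proving that optimal policies exist~\cite{schal}. The error propagation in Theorem~\ref{thm:conv} follows the pattern of~\cite{cen,scherrer}. Without regularisation, realisability is weaker than being a linear MDP~\cite{zanette}, though the two are closely related~\cite{weisz}; compare Lemma~\ref{lem:real}.

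\subsection{Contributions}
We introduce a number $\Delta\ge0$, the \emph{escape mass} of the dynamics, which vanishes exactly when the state occupancy measures are uniformly integrable.
\begin{itemize}
\item We prove that the algorithm is uniformly stable for all bounded features if and only if $\Delta=0$, whatever the number of TD steps (Theorem~\ref{thm:main}).
\item The sufficiency part (Theorem~\ref{thm:stable}) contains the three stability results of~\cite{zss}, needs one TD step, and allows sampled transitions. It covers additive noise with bounded control. A variant covers every weakly continuous model with compact action space and continuous features. It also yields a last-iterate guarantee without realisability or concentrability (Theorem~\ref{thm:conv}).
\item We show that the entropy does blow up, at an exponential rate, in the system $s'=s+a+\sigma\xi$ with a Gaussian reference measure and one smooth feature, for every discount factor (Theorem~\ref{thm:blowup}).
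\end{itemize}

\subsection{Entropy regularised Markov Decision Processes}
Notation is collected in Appendix~\ref{app:notation}. Let $S$ and $A$ be Polish spaces, $P\in\mathcal P(S|S\times A)$ a transition kernel, $c\in B_b(S\times A)$ a cost and $\gamma\in(0,1)$. Fix $\tau>0$ and a reference measure $\mu\in\mathcal P(A)$, which we also regard as a policy. The class $\Pi_\mu$ consists of the policies $\pi(da|s)\propto e^{f(s,a)}\mu(da)$ with $f\in B_b(S\times A)$. For $\pi\in\Pi_\mu$ put
\[
k^\pi(s):=\KL(\pi(\cdot|s)|\mu),\qquad
V^\pi_\tau(s):=\E^\pi_s\sum_{m\ge0}\gamma^m\big(c(s_m,a_m)+\tau k^\pi(s_m)\big),\qquad
Q^\pi_\tau:=c+\gamma PV^\pi_\tau .
\]
The function $Q^\pi_\tau$ is the fixed point of $\mathrm T^\pi Q:=c+\gamma P^\pi Q+\gamma\tau Pk^\pi$.

We use the following standard facts; see~\cite{kerim} or \cite[Theorem~B.1, Lemma~B.2]{zss}. For $W\in B_b(S\times A)$ the pointwise minimum $\mathrm TW:=\min_\pi\mathrm T^\pi W$ is attained at $\pi\propto e^{-W/\tau}\mu$. The operator $\mathrm T$ is a $\gamma$-contraction with fixed point $Q^*_\tau$. The optimal policy is $\pi^*\propto e^{-Q^*_\tau/\tau}\mu$, and its value $V^*_\tau$ satisfies
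\begin{equation}\label{eq:pd}
V^\pi_\tau(s)-V^*_\tau(s)=\tau\,\E^\pi_s\sum_{m\ge0}\gamma^m\KL\big(\pi(\cdot|s_m)\,|\,\pi^*(\cdot|s_m)\big).
\end{equation}

\section{Mirror descent and temporal difference}

The critic is $Q_\theta:=\inner{\theta}{\phi}$ for a measurable $\phi:S\times A\to\R^N$. Fix a restart distribution $\beta\in\mathcal P(S\times A)$. With $d^\pi_\beta:=(1-\gamma)\sum_{m\ge0}\gamma^m\beta(P^\pi)^m$, the on-policy semi-gradient is
\[
g(\theta,\pi):=\int (Q_\theta-\mathrm T^\pi Q_\theta)\,\phi\;dd^\pi_\beta .
\]
Our only standing assumption is the following.

\begin{assumption}\label{as:features}
We have $|\phi|\le1$ and $\lambda_\beta:=\lambda_{\min}\big(\int\phi\phi^\top d\beta\big)>0$.
\end{assumption}

Let $\Gamma:=(1-\gamma)(1-\sqrt\gamma)\lambda_\beta$. By Lemma~\ref{lem:occ}, the affine map $g(\cdot,\pi)$ has a unique zero $\Theta(\pi)$. We call the step sizes $h,\lambda$ \emph{admissible} if
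\[
0<h\le\Gamma/(1+\gamma)^2,\qquad 0<\alpha:=\tau\lambda\le1 .
\]
This includes the ranges in~\cite{zss} and does not restrict $\lambda/h$.

\begin{algorithm}[H]
\caption{Mirror descent actor-critic~\cite{zss}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Step sizes $h,\lambda$, schedule $M(n)\ge1$, $\theta^0\in\R^N$, $\pi^0\in\Pi_\mu$
\FOR{$n=0,1,2,\ldots$}
\STATE Obtain $\theta^{n+1}$ from $\theta^n$ by $M(n)$ steps of $\theta\gets\theta-h\,g(\theta,\pi^n)$
\STATE $\pi^{n+1}\propto\exp\big(-\lambda\big(Q_{\theta^{n+1}}+\tau\log\frac{d\pi^n}{d\mu}\big)\big)\,\pi^n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The single loop scheme is $M\equiv1$. We also allow $M(n)=\infty$, meaning $\theta^{n+1}=\Theta(\pi^n)$. In the \emph{sampled version}, $M(n)$ is finite and each TD step replaces $g$ by
\[
\big(Q_\theta(s,a)-c(s,a)-\gamma Q_\theta(s',a')-\gamma\tau k^{\pi^n}(s')\big)\,\phi(s,a),
\]
with fresh samples $(s,a)\sim d^{\pi^n}_\beta$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi^n(\cdot|s')$.

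For $w\in\R^N$ and $f\in B_b(S\times A)$ let $\pi_{w,f}\propto e^{f-Q_w/\tau}\mu$ and $\pi_w:=\pi_{w,0}$. Write $\pi^0=\pi_{w^0,f_0}$, which is always possible with $w^0=0$. By induction,
\begin{equation}\label{eq:gibbs}
\pi^n=\pi_{w^n,f_n},\qquad w^{n+1}=(1-\alpha)w^n+\alpha\theta^{n+1},\qquad f_n=(1-\alpha)^nf_0 .
\end{equation}

\begin{definition}
Let $\mathrm K_n:=\sup_sk^{\pi^n}(s)$. Algorithm~\ref{algo} is \emph{uniformly stable} if there is $R<\infty$ such that $\limsup_n(|\theta^n|+\mathrm K_n)\le R$ for every initialisation.
\end{definition}

Let $\rho:=\beta P$ be the law of the first state at which the agent acts, and put
\[
\nu^\pi:=(1-\gamma)\sum_{m\ge0}\gamma^m\rho P_\pi^m,\qquad \nu:=\nu^\mu .
\]
The measure $\nu^\pi$ is the law of the state $s'$ at which the critic evaluates the entropy.

\begin{definition}\label{def:escape}
The \emph{escape mass} of $(P,\gamma,\mu,\beta)$ is
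\[
\Delta:=\lim_{\delta\downarrow0}\ \sup\big\{\nu^\pi(E):\ \pi\in\Pi_\mu,\ \nu(E)\le\delta\big\}\in[0,1].
\]
\end{definition}

Thus $\Delta=0$ means that the densities $d\nu^\pi/d\nu$, $\pi\in\Pi_\mu$, are uniformly integrable. They need not be bounded.

\section{Dynamics without escape}\label{sec:pos}

\subsection{Stability}
The elementary bound $\tau k^{\pi_w}\le2|w|$ closes the feedback loop only for small $\gamma$. At any fixed state, however, the entropy is sublinear in $|w|$. The escape mass measures how much of this is lost when the state is drawn on-policy.

\begin{lemma}\label{lem:entropy}
Let Assumption~\ref{as:features} hold. There are measurable functions $e_t:S\to[0,2]$, decreasing pointwise to $0$ as $t\uparrow\infty$, such that for all $t>0$, $w$, $f$ and $s$,
\begin{equation}\label{eq:entropy}
\tau k^{\pi_{w,f}}(s)\le2\tau(\|f\|+t)+e_t(s)|w| .
\end{equation}
Moreover $\lim_{t\to\infty}\sup_{\pi\in\Pi_\mu}\nu^\pi(e_t^2)\le4\Delta$. This limit is zero under the condition
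\begin{equation}\label{eq:T}
\{\nu^\pi:\pi\in\Pi_\mu\}\text{ is tight and }s\mapsto\phi(s,\cdot)\text{ is continuous in the supremum norm}.\tag{T}
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:entropy}. It leads to the following bound, in which $\|\cdot\|_{L^2}$ is the root mean square over the samples, if there are any.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{as:features} hold, and suppose that either $16\gamma^2\Delta<\Gamma^2$ or \eqref{eq:T} holds. Then there are $R<\infty$ and $\kappa_0>0$ with the following property. For every initialisation there is $C_0<\infty$ such that, for all admissible step sizes and all schedules, Algorithm~\ref{algo} and its sampled version satisfy
\[
\|\theta^n\|_{L^2}+\|\mathrm K_n\|_{L^2}\le R+C_0\exp\big(-\kappa_0\min\{h\Gamma,\tau\lambda\}\,n\big),\qquad n\ge0 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:stable}. Since $\Delta\le1$, the hypothesis is weaker than the condition $32\gamma^2<\Gamma^2$ of~\cite[Theorem~3.4]{zss}. When $\Delta=0$ it holds for all features. The next lemma shows that realisability is a special case.

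\begin{lemma}\label{lem:real}
Let Assumption~\ref{as:features} hold and let $\mu$ have infinite support. Suppose that $Q^\pi_\tau\in\{Q_\theta:\theta\in\R^N\}$ for every $\pi\in\Pi_\mu$. Then $Pf\in\{Q_\theta:\theta\in\R^N\}$ for every $f\in B_b(S)$, and $P(\cdot|s,a)\le\rho/\lambda_\beta$ for all $(s,a)$.
\end{lemma}

\begin{corollary}\label{cor:cases}
We have $\Delta=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $S$ is finite, or $\mu$ has finite support.
\item[(b)] $A$ is compact and $a\mapsto P(E|s,a)$ is continuous for every $s$ and every Borel set $E$.
\item[(c)] $S=\R^d$ and $s'=b(s,a)+\xi$, where $\xi$ has a fixed Lebesgue density and $b(s,\cdot)$ is bounded for each $s$.
\item[(d)] Some feature map satisfying Assumption~\ref{as:features} realises $Q^\pi_\tau$ for every $\pi\in\Pi_\mu$.
\end{enumerate}
Condition \eqref{eq:T} holds if $A$ is compact, $P$ is weakly continuous and $\phi$ is continuous. In all these cases the single loop scheme is uniformly stable, with no restriction on $\gamma$.
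\end{corollary}
Both statements are proved in Appendix~\ref{app:cases}.

\subsection{Convergence}
Uniform stability means that the critic only has to be accurate on one compact family of policies, whatever the initialisation. With $R$ from Theorem~\ref{thm:stable}, let
\[
\varepsilon_{\rm app}:=\sup_{|w|\le R+1}\ \inf_{\theta\in\R^N}\|Q_\theta-Q^{\pi_w}_\tau\| .
\]

\begin{theorem}\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:stable} there is $\eta_0>0$ such that, for every initialisation, every schedule and all admissible step sizes with $\lambda\le\eta_0h$, Algorithm~\ref{algo} satisfies
\[
\limsup_{n\to\infty}\|V^{\pi^n}_\tau-V^*_\tau\|\le\frac{144\,\varepsilon_{\rm app}^2}{\tau\,\Gamma^2(1-\gamma)^5}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:conv}.

\section{Dynamics with escape}\label{sec:neg}

We now turn to the converse.
\begin{center}
\textit{When $\Delta>0$, can more TD steps or a slower actor restore stability?}
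\end{center}

\subsection{Instability}
They cannot, and the reason is visible in the identity
\[
\int Q_w(s,a)\,\pi_w(da|s)+\tau k^{\pi_w}(s)=-\tau\log\int e^{-Q_w(s,a)/\tau}\mu(da).
\]
The left side is the quantity that the critic backs up when $\theta=w$. It can be large because $Q_w$ is large at actions that $\pi_w$ has abandoned, and on-policy data do not correct those values. At one state this effect fades relative to $|w|$, by Lemma~\ref{lem:entropy}. When $\Delta>0$ the policy can keep moving to new states at which it has not yet faded.

\begin{theorem}\label{thm:trap}
Suppose that $\Delta>0$. There is a feature map with $N=1$ satisfying Assumption~\ref{as:features} such that, for every $c$, $\tau$ and $R>0$, some non-degenerate compact interval $I\subset[R,\infty)$ has the following properties.
\begin{enumerate}
\item[(i)] If $\theta^0\in I$ and $\pi^0=\pi_w$ with $w\in I$, then for all admissible step sizes, all schedules and all $n$,
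\[
\theta^n\in I,\qquad\mathrm K_n\ge R,\qquad V^{\pi^n}_\tau(\rho)\ge R .
\]
\item[(ii)] For some $w\in I$, the pair $(w,\pi_w)$ is a fixed point of Algorithm~\ref{algo}.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:trap}. Together with Theorem~\ref{thm:stable} it gives our main result.

\begin{theorem}[Stability criterion]\label{thm:main}
Fix the MDP, $\mu$, $\tau$ and $\beta$, and consider feature maps satisfying Assumption~\ref{as:features}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta=0$.
\item[(ii)] For every feature map, Algorithm~\ref{algo} is uniformly stable for all admissible step sizes and all schedules, in particular for $M\equiv1$.
\item[(iii)] For every feature map with $N=1$, Algorithm~\ref{algo} is uniformly stable for some admissible step sizes and some schedule with values in $\{1,2,\ldots,\infty\}$.
\end{enumerate}
\end{theorem}
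Indeed, (i) implies (ii) by Theorem~\ref{thm:stable}, (ii) trivially implies (iii), and (iii) implies (i) by Theorem~\ref{thm:trap}.

\begin{remark}
Let $s'=s+a+\sigma\xi$ on $\R$, with $\xi$ standard normal and $\mu$ uniform on $A=[-1,1]$. For $\sigma>0$ we have $\Delta=0$ by Corollary~\ref{cor:cases}. For $\sigma=0$ take an open dense set $E$ of arbitrarily small $\nu$-measure. The policies proportional to $e^{t\one_E(s+a)}\mu(da)$, with $t\to\infty$, show that $\Delta\ge\gamma(1-\gamma)$. So the deterministic system has a bad measurable feature, which is removed by any amount of noise. By \eqref{eq:T} it has no bad continuous feature.
\end{remark}

\begin{remark}\label{rem:uniform}
The word ``uniformly'' cannot be dropped from Theorem~\ref{thm:main}. Let $S=A=\{1,2,\ldots\}$, $s'=a$ and $\mu(\{j\})\propto e^{-j!}$, so that $\Delta>0$. Put $t_j:=(j+1)!/2$. If $d\pi/d\mu\le e^{t_j}$, then
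\[
k^\pi(s)\le\sum_a\pi(\{a\}|s)\log\frac1{\mu(\{a\})}\le j!+O(1)=o(t_j).
\]
By \eqref{eq:gibbs} and \eqref{eq:onestep} below, the set $\{|\theta|,|w|\le\tau t_j/4\}$ is invariant for all large $j$. Hence each trajectory is bounded, for every feature map.
\end{remark}

\subsection{Divergence}
Remark~\ref{rem:uniform} depends on the large gaps between the masses of $\mu$. In the standard model of continuous control there are no such gaps, and the iterates tend to infinity. We say that $y_n$ \emph{blows up} if $\liminf_nn^{-1}\log y_n>0$.

\begin{theorem}\label{thm:blowup}
Let $S=A=\R$, $\mu=\mathcal N(0,1)$ and $s'=s+a+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$ and $\sigma\ge0$. Let $\gamma\in(0,1)$ and $\beta$ be arbitrary. There are a constant $C_*$ and a smooth scalar feature $\phi$, satisfying Assumption~\ref{as:features} and with bounded derivatives of all orders, such that the following hold.
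\begin{enumerate}
\item[(i)] Suppose that $\inf c\ge C_*\tau$. Then $\theta^n$, $\mathrm K_n$ and $V^{\pi^n}_\tau(\rho)$ blow up for every initialisation, all admissible step sizes and every schedule. In particular Algorithm~\ref{algo} has no fixed point.
\item[(ii)] Suppose that $c\equiv0$, so that $Q^*_\tau=0$ is realisable. Then the same blow-up occurs whenever $\theta^0\ge C_*\tau$ and $\pi^0=\pi_w$ with $w\ge C_*\tau$.
\item[(iii)] Suppose that $\inf c\ge C_*\tau$, $\theta^0\ge0$ and $M\equiv1$. For all sufficiently small $h$ and $\lambda$, in any ratio, $\mathrm K_n$ and $V^{\pi^n}_\tau(\rho)$ blow up almost surely in the sampled version.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:blowup}, where the feature is written down in \eqref{eq:feature}. The condition in (i) can be met by adding a constant to the cost, which does not change the control problem. For a constant cost the optimal policy is $\mu$, so the algorithm diverges even when started at the optimal policy.

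\section{Conclusion and future directions}
Uniform stability of mirror descent actor-critic over all bounded features is equivalent to uniform integrability of the state occupancy measures. Finite action spaces and realisability give stability because each forces this property. Outside this class, solving the critic more accurately does not help, and the entropy can grow exponentially.

Three questions remain. We have not characterised the dynamics for which every individual trajectory is bounded, and Remark~\ref{rem:uniform} shows that this class is strictly larger. For continuous features we prove that tightness suffices and, by Theorem~\ref{thm:blowup}, cannot simply be omitted, but we do not prove that it is always necessary. Finally, our sampled results use independent draws from $d^\pi_\beta$, and it would be useful to treat a single trajectory.

\appendix

\section{Notation}\label{app:notation}
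All sets and functions are Borel. We write $B_b(E)$ for the bounded functions on $E$, $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm and $|\cdot|_{\mathcal M}$ for the total variation norm. The probability measures on $E$ are $\mathcal P(E)$, and the probability kernels from $F$ to $E$ are $\mathcal P(E|F)$. For a measure $m$ we write $m(f)=\int f\,dm$, and $V^\pi_\tau(\rho):=\rho(V^\pi_\tau)$. Kernels act on functions to their right and on measures to their left. We put $P_\pi(ds'|s):=\int P(ds'|s,a)\pi(da|s)$ and $P^\pi(ds',da'|s,a):=P(ds'|s,a)\pi(da'|s')$. Essential suprema over actions are taken with respect to $\mu$.

\section{Technical details}

\begin{lemma}\label{lem:occ}
Let $\pi\in\Pi_\mu$.
\begin{enumerate}
\item[(a)] We have $d^\pi_\beta=(1-\gamma)\beta+\gamma\,\nu^\pi\otimes\pi$ and $d^\pi_\beta P=\nu^\pi=(1-\gamma)\rho+\gamma\nu^\pi P_\pi$.
\item[(b)] For $Q\in B_b(S\times A)$ we have $\int Q\,(Q-\gamma P^\pi Q)\,dd^\pi_\beta\ge(1-\gamma)(1-\sqrt\gamma)\beta(Q^2)$.
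\item[(c)] If $d\pi/d\mu\le C$, then $\nu^\pi(E)\le C^m\nu(E)+\gamma^m$ for every $E$ and $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by splitting off the first term of each series. In the same way $\gamma d^\pi_\beta P^\pi\le d^\pi_\beta$. By Jensen's inequality, $\gamma P^\pi$ therefore has norm at most $\sqrt\gamma$ on $L^2(d^\pi_\beta)$. Since $d^\pi_\beta\ge(1-\gamma)\beta$, this gives (b). For (c), use $\rho P_\pi^j\le C^m\rho P_\mu^j$ for $j<m$; the remaining terms have total mass $\gamma^m$.
\end{proof}

By (b), the linear part $\mathbf A_\pi$ of $g(\cdot,\pi)$ satisfies $\inner{\theta}{\mathbf A_\pi\theta}\ge\Gamma|\theta|^2$. Hence $\mathbf A_\pi^{-1}$ has norm at most $1/\Gamma$.

\begin{lemma}\label{lem:gibbs}
For $u\in B_b(A)$ let $m_u\propto e^u\mu$ and $\mathcal E(u):=\esssup u-\log\mu(e^u)$.
\begin{enumerate}
\item[(a)] We have $\KL(m_u|\mu)\le\mathcal E(u)\le\sup u-\inf u$ and $|\mathcal E(u)-\mathcal E(v)|\le2\|u-v\|$. Moreover $\mathcal E(tu)/t\downarrow0$ as $t\uparrow\infty$.
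\item[(b)] We have $|m_u-m_v|_{\mathcal M}\le\|u-v\|$ and $\KL(m_u|m_v)\le\|u-v\|^2$.
\item[(c)] If $\mu(B)>0$, then $\KL(m_u|\mu)\ge m_u(B)\log(1/\mu(B))-\log2$.
\item[(d)] For $\pi\propto e^{-W/\tau}\mu$, the maps $W\mapsto Q^\pi_\tau$ and $W\mapsto\Theta(\pi)$ are Lipschitz on bounded subsets of $B_b(S\times A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in (a) follow from
\begin{equation}\label{eq:klid}
\KL(m_u|\mu)=m_u(u)-\log\mu(e^u).
\end{equation}
The limit holds because $\mathcal E(tu)/t=\log\|e^u\|_{L^\infty(\mu)}-\log\|e^u\|_{L^t(\mu)}$. For (b), Pinsker's inequality gives
\[
|m_u-m_v|_{\mathcal M}^2\le\KL(m_u|m_v)+\KL(m_v|m_u)=(m_u-m_v)(u-v)\le\|u-v\|\,|m_u-m_v|_{\mathcal M}.
\]
Part (c) is the data processing inequality for the partition $\{B,B^c\}$.

By (b) and \eqref{eq:klid}, both $\pi(\cdot|s)$ and $k^\pi(s)$ are Lipschitz in $W$ on bounded sets, uniformly in $s$. By the resolvent identity so is $(\mathrm{Id}-\gamma P^\pi)^{-1}$. Hence so are $Q^\pi_\tau$, $d^\pi_\beta$, $\mathbf A_\pi$ and $g(0,\pi)$. Since $\Theta(\pi)=-\mathbf A_\pi^{-1}g(0,\pi)$, part (d) follows.
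\end{proof}

The next lemma shows that if escape is possible at all, then it is possible in one step.

\begin{lemma}\label{lem:steer}
If $\Delta>0$, then there are $\epsilon>0$, sets $G_k\downarrow\emptyset$ in $S$ and a set $D$ with $\nu(D)>0$ such that
\begin{equation}\label{eq:steer}
\mu\{a:P(G_k|s,a)>\epsilon\}>0\qquad\text{for all }s\in D\text{ and }k\ge1 .
\end{equation}
In particular $\mu$ has sets of arbitrarily small positive measure.
\end{lemma}
\begin{proof}
Suppose that there is no such triple. For $f:S\to[0,1]$ put $Uf(s):=\esssup_aPf(s,a)$, which is measurable as a limit of $L^p(\mu)$ norms. We claim that if $f_k:S\to[0,1]$ decreases and tends to $0$ $\nu$-a.e., then the same is true of $Uf_k$.

Let $Z:=\{\lim_kf_k>0\}$. Since $\nu(Z)=0$ and $\gamma\nu P_\mu\le\nu$, we have $P(Z|s,a)=0$ for $\nu\otimes\mu$-a.e.\ $(s,a)$. Fix $\epsilon>0$ and put $G_k:=\{f_k>\epsilon\}\setminus Z$, so that $G_k\downarrow\emptyset$. By our supposition, for $\nu$-a.e.\ $s$ there is $k$ with $P(G_k|s,a)\le\epsilon$ for $\mu$-a.e.\ $a$. Thus $\lim_kUf_k\le2\epsilon$ $\nu$-a.e., which proves the claim.

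Iterating the claim gives $U^mf_k\downarrow0$ $\nu$-a.e.\ for each $m$. We have $P_\pi^mf_k\le U^mf_k$ and $\rho\ll\nu$. Dominated convergence now gives
\[
\sup_{\pi\in\Pi_\mu}\nu^\pi(f_k)\le(1-\gamma)\sum_{m\ge0}\gamma^m\rho(U^mf_k)\longrightarrow0 .
\]
As $\Delta>0$, there are sets $E_j$ with $\nu(E_j)\le2^{-j}$ and $\sup_\pi\nu^\pi(E_j)\ge\Delta/2$. Taking for $f_k$ the indicator of $\bigcup_{j\ge k}E_j$ gives a contradiction.

For the last assertion, note that for fixed $s\in D$ the sets in \eqref{eq:steer} decrease to $\emptyset$.
\end{proof}

\section{Proofs of Section \ref{sec:pos}}

\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}
Define
\[
e_t(s):=\sup_{|v|\le1}t^{-1}\mathcal E\big(-t\inner{v}{\phi(s,\cdot)}\big).
\]
By Lemma~\ref{lem:gibbs}(a), the expression under the supremum lies in $[0,2]$, is continuous in $v$, and decreases to $0$ in $t$. Hence $e_t$ is measurable, and $e_t(s)\downarrow0$ by Dini's theorem on the unit ball. The same lemma gives
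\[
\tau k^{\pi_{w,f}}(s)\le2\tau\|f\|+\tau\mathcal E\big(-Q_w(s,\cdot)/\tau\big).
\]
If $|w|\le\tau t$, the last term is at most $2\tau t$. Otherwise it is at most $|w|e_{|w|/\tau}(s)\le|w|e_t(s)$. This proves \eqref{eq:entropy}.

For $\delta>0$ we have $\nu^\pi(e_t^2)\le\delta^2+4\nu^\pi(e_t>\delta)$, and $\nu(e_t>\delta)\to0$ as $t\to\infty$. Hence $\lim_t\sup_\pi\nu^\pi(e_t^2)\le\delta^2+4\Delta$ for every $\delta>0$.

Under \eqref{eq:T} each $e_t$ is continuous, because $|e_t(s)-e_t(s')|\le2\sup_a|\phi(s,a)-\phi(s',a)|$. By Dini's theorem $e_t\to0$ uniformly on compact sets, and tightness shows that the limit is zero. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}
Consider one sampled TD step from $\theta$ to $\theta^+$ under a policy $\pi$, conditionally on the past. Writing $\phi=\phi(s,a)$ and $\phi'=\phi(s',a')$, we have
\[
\theta^+=\big(\theta-h\phi\inner{\phi-\gamma\phi'}{\theta}\big)+h\phi\,\big(c(s,a)+\gamma\tau k^\pi(s')\big).
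\]
By Lemma~\ref{lem:occ}(b), the first bracket has mean square at most
\[
\big(1-2h\Gamma+h^2(1+\gamma)^2\big)|\theta|^2\le(1-q)^2|\theta|^2,\qquad q:=h\Gamma/2 .
\]
Since $s'\sim\nu^\pi$, Minkowski's inequality gives
\begin{equation}\label{eq:onestep}
\big(\E|\theta^+|^2\big)^{1/2}\le(1-q)|\theta|+h\Big(\|c\|+\gamma\tau\,\nu^\pi\big((k^\pi)^2\big)^{1/2}\Big).
\end{equation}
The exact step is the mean of the sampled one. It therefore also satisfies \eqref{eq:onestep}, and it is a $(1-q)$-contraction in $\theta$.

By hypothesis and Lemma~\ref{lem:entropy}, we can fix $t>0$ and $\kappa\in(0,1)$ with $2\gamma\sup_\pi\nu^\pi(e_t^2)^{1/2}\le\kappa\Gamma$. Put
\[
C_1:=\frac{2(\|c\|+2\tau t)}{\Gamma},\qquad x_n:=\|\theta^n\|_{L^2},\qquad y_n:=\|w^n\|_{L^2}+\frac{4\tau}{\kappa\Gamma}\|f_n\| .
\]
Insert \eqref{eq:entropy} in \eqref{eq:onestep}, take $L^2$ norms and iterate $M(n)$ times. Together with \eqref{eq:gibbs} this yields
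\[
x_{n+1}\le(1-q_n)x_n+q_n(\kappa y_n+C_1),\qquad y_{n+1}\le(1-\alpha)y_n+\alpha x_{n+1},
\]
where $q_n:=1-(1-q)^{M(n)}\in[q,1]$. Let $R_0:=C_1/(1-\kappa)$, $\kappa':=(1+\kappa)/2$ and
\[
z_n:=\max\{(x_n-R_0)/\kappa',\ y_n-R_0,\ 0\}.
\]
Then
\begin{align*}
x_{n+1}-R_0&\le\big((1-q_n)\kappa'+q_n\kappa\big)z_n\le\kappa'\big(1-\tfrac{1-\kappa}2q\big)z_n,\\
y_{n+1}-R_0&\le(1-\alpha+\alpha\kappa')z_n=\big(1-\tfrac{1-\kappa}2\alpha\big)z_n .
\end{align*}
Hence $z_n\le z_0\exp(-\kappa_0\min\{h\Gamma,\alpha\}n)$ with $\kappa_0:=(1-\kappa)/4$. Finally, Lemma~\ref{lem:gibbs}(a) gives $\mathrm K_n\le2|w^n|/\tau+2\|f_n\|$, so $\|\mathrm K_n\|_{L^2}\le2y_n/\tau$. The theorem follows with $R:=(1+2/\tau)R_0$ and $C_0:=(1+2/\tau)z_0$. \qed

\subsection{Proofs of Lemma \ref{lem:real} and Corollary \ref{cor:cases}}\label{app:cases}
\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $f:S\to[0,1]$, $C:=(\|c\|+1)/(1-\gamma)$ and $V:=C+f$. We show that $V$ is the value of a policy. Since $\mu$ has infinite support, it has sets of arbitrarily small positive measure. We can thus choose $B$ and $t_1>0$ such that the measures $\mu_t\propto e^{t\one_B}\mu$ satisfy $\tau\KL(\mu_{t_1}|\mu)\ge2(\|c\|+1)$. The function
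\[
\Psi(s,t):=\int(c+\gamma PV)(s,a)\,\mu_t(da)+\tau\KL(\mu_t|\mu)-V(s)
\]
is measurable in $s$ and continuous in $t$, with $\Psi(s,0)\le0\le\Psi(s,t_1)$. Its smallest zero $t(s)\in[0,t_1]$ is measurable, so $\pi(\cdot|s):=\mu_{t(s)}$ belongs to $\Pi_\mu$. Now $V$ is a bounded solution of the Bellman equation of $\pi$, whence $V^\pi_\tau=V$ and $Q^\pi_\tau=c+\gamma C+\gamma Pf$.

Subtracting the case $f=0$ shows that $Pf=Q_v$ for some $v$, and the first claim follows by linearity. Moreover $\big(\int\phi\phi^\top d\beta\big)v=\int\phi\,Pf\,d\beta$. Therefore $\|Pf\|\le|v|\le\rho(f)/\lambda_\beta$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
By Lemma~\ref{lem:steer}, we have $\Delta=0$ if $\mu$ has finite support. We also have $\Delta=0$ if $\sup_aP(G_k|s,a)\to0$ for every $s$ whenever $G_k\downarrow\emptyset$. This is clear for finite $S$. In case (b) it follows from Dini's theorem. In case (c) the map $x\mapsto\mathbb P(x+\xi\in G_k)$ is continuous, because translation is continuous in $L^1$, and Dini's theorem applies on the closure of $b(s,A)$. In case (d), with $\mu$ of infinite support, it follows from Lemma~\ref{lem:real}.

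Now let $A$ be compact and $P$ weakly continuous. For compact $K\subset S$, the family $\{P(\cdot|s,a):(s,a)\in K\times A\}$ is weakly compact, hence tight. By induction $\{\rho P_\pi^m:\pi\in\Pi_\mu\}$ is tight for every $m$, and so is $\{\nu^\pi\}$. A continuous $\phi$ is continuous in $s$ uniformly over the compact set $A$. Thus \eqref{eq:T} holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Let $W_n:=Q_{w^n}-\tau f_n$, so that $\pi^n\propto e^{-W_n/\tau}\mu$. By Theorem~\ref{thm:stable} and \eqref{eq:gibbs}, both $|w^n|$ and $\|W_n\|$ are at most $R+1$ for large $n$. Put
\[
\delta_n:=Q_{\theta^{n+1}}-Q^{\pi^n}_\tau,\qquad U_n:=Q^{\pi^n}_\tau-W_n,\qquad Z_n:=W_n-Q^*_\tau .
\]
Then $W_{n+1}-W_n=\alpha(U_n+\delta_n)$, and $\bar\delta:=\limsup_n\|\delta_n\|$ is finite.

\emph{The actor.} The residual $\varrho_n:=\mathrm TW_n-W_n$ equals $(\mathrm{Id}-\gamma P^{\pi^n})U_n$. Since $\mathrm T\le\mathrm T^{\pi^n}$,
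\[
\varrho_{n+1}\le\varrho_n-\alpha(\mathrm{Id}-\gamma P^{\pi^n})(U_n+\delta_n)\le(1-\alpha)\varrho_n+2\alpha\|\delta_n\| .
\]
Hence $\limsup_n\sup\varrho_n\le2\bar\delta$ and $\limsup_n\sup U_n\le2\bar\delta/(1-\gamma)$. Next,
\[
0\le Q^{\pi^n}_\tau-Q^*_\tau=\mathrm TW_n-\mathrm TQ^*_\tau+\gamma P^{\pi^n}U_n\le\gamma\|Z_n\|+\gamma\sup U_n .
\]
As $Z_{n+1}=(1-\alpha)Z_n+\alpha(Q^{\pi^n}_\tau-Q^*_\tau+\delta_n)$, it follows that
\[
\|Z_{n+1}\|\le\big(1-\alpha(1-\gamma)\big)\|Z_n\|+\alpha\big(\gamma\sup U_n+\|\delta_n\|\big).
\]
Using also $U_n\ge-Z_n$, we obtain
\begin{equation}\label{eq:iss}
\limsup_n\|Z_n\|\le\frac{2\bar\delta}{(1-\gamma)^2},\qquad\limsup_n\|U_n+\delta_n\|\le\frac{3\bar\delta}{(1-\gamma)^2}.
\end{equation}

\emph{The critic.} For any $\theta$ and $\pi$ we have $\Gamma|\theta-\Theta(\pi)|\le|g(\theta,\pi)|\le2\|Q_\theta-Q^\pi_\tau\|$. Since $\Gamma\le1$, this gives
\[
\|Q_{\Theta(\pi)}-Q^\pi_\tau\|\le\frac3\Gamma\inf_\theta\|Q_\theta-Q^\pi_\tau\| .
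\]
By Lemma~\ref{lem:gibbs}(d) and $f_n\to0$, the right side at $\pi=\pi^n$ has limit superior at most $3\varepsilon_{\rm app}/\Gamma$.

Let $L>0$ be a Lipschitz constant of $W\mapsto\Theta(\pi)$ on $\{\|W\|\le R+1\}$, and let $\zeta_n:=|\theta^{n+1}-\Theta(\pi^n)|$. For large $n$,
\[
\zeta_{n+1}\le(1-q)\big(\zeta_n+L\alpha\|U_n+\delta_n\|\big),\qquad q=h\Gamma/2 .
\]
Combining this with \eqref{eq:iss},
\[
\bar\delta\le\frac{3\varepsilon_{\rm app}}\Gamma+\frac{3L\alpha}{q(1-\gamma)^2}\,\bar\delta .
\]
Take $\eta_0:=\Gamma(1-\gamma)^2/(12L\tau)$. The last coefficient is then at most $1/2$, so $\bar\delta\le6\varepsilon_{\rm app}/\Gamma$. Finally, \eqref{eq:pd} and Lemma~\ref{lem:gibbs}(b) give $\|V^{\pi^n}_\tau-V^*_\tau\|\le\|Z_n\|^2/(\tau(1-\gamma))$, and \eqref{eq:iss} completes the proof. \qed

\section{Proofs of Section \ref{sec:neg}}

Both constructions use a scalar feature $\phi=\psi/\bar\psi$, where $1\le\psi\le\bar\psi$ for a constant $\bar\psi$. Such a feature satisfies Assumption~\ref{as:features}. Put
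\[
x_n:=\frac{\theta^n}{\tau\bar\psi},\qquad r_n:=\frac{w^n}{\tau\bar\psi},\qquad\pi[r]\propto e^{-r\psi}\mu,
\]
so that $\pi_{w^n}=\pi[r_n]$. Define
\[
\mathsf a(\pi):=\int\psi\,(\psi-\gamma P^\pi\psi)\,dd^\pi_\beta,\qquad
\mathsf b(\pi):=\int\psi\,\big(c/\tau+\gamma Pk^\pi\big)\,dd^\pi_\beta,\qquad
X(\pi):=\frac{\mathsf b(\pi)}{\mathsf a(\pi)} .
\]
Lemma~\ref{lem:occ} gives
\begin{equation}\label{eq:ab}
(1-\gamma)(1-\sqrt\gamma)\le\mathsf a(\pi)\le d^\pi_\beta(\psi^2),\qquad
\nu^\pi(k^\pi)\le\int\psi\,Pk^\pi\,dd^\pi_\beta\le\bar\psi\,\nu^\pi(k^\pi).
\end{equation}
With $h':=h/\bar\psi^2$, an exact TD step reads $x\gets x+h'(\mathsf b(\pi)-\mathsf a(\pi)x)$, and $h\Gamma\le h'\mathsf a(\pi)\le1$. For every schedule there are therefore $q_n\in[h\Gamma,1]$ with
\begin{equation}\label{eq:scalar}
x_{n+1}=(1-q_n)x_n+q_nX(\pi^n),\qquad r_{n+1}=(1-\alpha)r_n+\alpha x_{n+1}.
\end{equation}
We also note that
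\begin{equation}\label{eq:value}
\sup k^\pi\ge\nu^\pi(k^\pi),\qquad(1-\gamma)V^\pi_\tau(\rho)\ge\tau\nu^\pi(k^\pi)-\|c\| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:trap}}\label{app:trap}
Take $\epsilon$, $G_k$ and $D$ from Lemma~\ref{lem:steer}. On $D$ the feature will steer the state into $G_k$. There it will force the policy onto a rare set of actions.

\emph{Step 1: steering.} For $s\in D$ let
\[
u(s,a):=\sum_{k\ge1}2^{-k}\one\{P(G_k|s,a)\le\epsilon\}\in[0,1].
\]
If $P(G_k|s,a)>\epsilon$ then $u(s,a)\le2^{-k}$, so $u(s,\cdot)$ has essential infimum $0$. Conversely, $u(s,a)<2^{-k}$ implies $P(G_k|s,a)>\epsilon$. By Lemma~\ref{lem:gibbs}(a),
\[
F_r(s):=-r^{-1}\log\int e^{-ru(s,a)}\mu(da)\downarrow0\qquad\text{as }r\uparrow\infty .
\]
Using Egorov's theorem, shrink $D$, keeping $\nu(D)>0$, so that $\bar F_r:=\sup_DF_r\downarrow0$ and $D\cap G_k=\emptyset$ for large $k$.

Suppose that $\pi\propto e^{-ru}\mu$ on $D$. By \eqref{eq:klid}, $k^\pi(s)+r\int u(s,a)\pi(da|s)=rF_r(s)$ for $s\in D$. With Markov's inequality this gives, for $s\in D$,
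\begin{equation}\label{eq:onD}
k^\pi(s)\le r\bar F_r,\qquad\text{and}\qquad P_\pi(G_k|s)\ge\epsilon/2\ \text{ whenever }2^k\bar F_r\le1/2 .
\end{equation}

Let $T$ be the hitting time of $D$ for the chain started from $\rho$. Under the policy $\mu$ we have $\E\gamma^T\ge\nu(D)$. Since $G_k\downarrow\emptyset$, for all large $k$
\[
\E\big[\gamma^T;\ s_0,\ldots,s_{T-1}\notin G_k\big]\ge\nu(D)/2 .
\]
This expectation is unchanged if the policy is modified on $D\cup G_k$. Hence, for large $k$,
\begin{equation}\label{eq:visit}
\nu^\pi(D)\ge(1-\gamma)\nu(D)/2\qquad\text{whenever }\pi=\mu\text{ outside }D\cup G_k .
\end{equation}

\emph{Step 2: the feature.} Set $p:=\gamma(1-\gamma)\epsilon\nu(D)/8$ and $H:=1+48/(\gamma p)$. Choose $k_1$ so large that \eqref{eq:visit} holds for $k=k_1$, that $D\cap G_{k_1}=\emptyset$, and that $\beta(G_{k_1}\times A)\le H^{-2}$. Put $L_0:=2\log H$.

Given $k_j$, choose $B_j\subset A$ of positive measure so small that $L_j:=\log(1/\mu(B_j))$ and $t_j:=2L_j/(H-1)$ satisfy
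\[
L_j\ge L_{j-1}+1,\qquad2^{k_j}\bar F_{t_j}\le1/2 .
\]
Then use Lemma~\ref{lem:occ}(c) to choose $k_{j+1}>k_j$ such that
\begin{equation}\label{eq:future}
\nu^\pi(G_{k_{j+1}})\le\min\{p,\ H^{-2}L_j^{-2}\}\qquad\text{whenever }d\pi/d\mu\le\exp(HL_j^2).
\end{equation}
The shells $E_j:=G_{k_j}\setminus G_{k_{j+1}}$ partition $G_{k_1}$. Let $\bar\psi:=H$ and
\[
\psi(s,a):=\begin{cases}1+u(s,a),&s\in D,\\ H,&s\in E_j\text{ and }a\notin B_j\text{ for some }j,\\ 1,&\text{otherwise.}\end{cases}
\]

\emph{Step 3: estimates.} Let $r\in J_j:=[t_j,L_j^2]$ and $\pi=\pi[r]$. Then \eqref{eq:future} applies, and $k^\pi\le HL_j^2$ everywhere. By Lemma~\ref{lem:occ}(a), \eqref{eq:onD} and \eqref{eq:visit},
\[
\nu^\pi(G_{k_j})\ge\gamma\,\nu^\pi(D)\,\epsilon/2\ge2p,\qquad\text{so}\qquad\nu^\pi(E_j)\ge p .
\]
For $s\in E_i$ with $i\le j$ we have $d\pi/d\mu\le e^{L_i}$, so $k^\pi(s)\le L_j$. For these $s$ we also have
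\[
\pi(B_i^c|s)\le e^{-r(H-1)+L_i}\le e^{-L_j}\le H^{-2}.
\]
Since $H\ge49$, Lemma~\ref{lem:gibbs}(c) gives $k^\pi\ge L_j/2$ on $E_j$. Outside $D\cup G_{k_1}$ we have $k^\pi=0$. Collecting these bounds,
\begin{equation}\label{eq:klbounds}
pL_j/2\le\nu^\pi(k^\pi)\le L_j^2\bar F_{t_j}+L_j+1 .
\end{equation}
Furthermore $d^\pi_\beta(\psi=H)\le2H^{-2}$ by Lemma~\ref{lem:occ}(a), and $\psi\le2$ elsewhere. Hence $d^\pi_\beta(\psi^2)\le6$.

\emph{Step 4: invariance.} Fix $c$ and $\tau$. Since $L_j\to\infty$ and $\bar F_{t_j}\to0$, it follows from \eqref{eq:ab} and \eqref{eq:klbounds} that for all large $j$ and all $r\in J_j$,
\begin{align*}
X(\pi[r])&\ge\frac{\gamma pL_j/2-H\|c\|/\tau}6\ge\frac{\gamma pL_j}{24}=t_j,\\
X(\pi[r])&\le\frac{H\big(\|c\|/\tau+L_j^2\bar F_{t_j}+L_j+1\big)}{(1-\gamma)(1-\sqrt\gamma)}\le L_j^2 .
\end{align*}
Thus $r\mapsto X(\pi[r])$ maps $J_j$ into itself. It is continuous by Lemma~\ref{lem:gibbs}(d), so it has a fixed point. When $f_0=0$, the square $J_j\times J_j$ is invariant under \eqref{eq:scalar}. By \eqref{eq:value} and \eqref{eq:klbounds}, the interval $I:=\tau HJ_j$ has the stated properties for large $j$. \qed

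\subsection{Proof of Theorem \ref{thm:blowup}}\label{app:blowup}
Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $u$ be smooth and non-increasing, with $u=1$ on $(-\infty,0]$ and $u(a)=1/(2a^2)$ for $a\ge1$. Put $\Lambda:=110/(\gamma\sqrt{1-\gamma})$. Choose an integer $m\ge2$ so large that
\[
H:=2+32m^4\Lambda^2\quad\text{and}\quad\bar\psi:=H+2\quad\text{satisfy}\quad\bar\psi^2\gamma^m\le1 .
\]
Then choose $\bar s\ge1$ with $\bar\psi^2\beta(s>\bar s)\le1$ and $\rho(s\le\bar s)\ge1/2$. Define
\begin{equation}\label{eq:feature}
\psi(s,a):=1+u(a)+H\,\chi(s-\bar s)\,\chi\big(\Lambda s+a/s\big),
\end{equation}
where the last term is zero for $s\le\bar s$. On the set where $s\ge1$ and $0\le\Lambda s+a/s\le1$ we have $|a|\le\Lambda s^2$, so all derivatives of $\Lambda s+a/s$ are bounded there. Hence all derivatives of $\psi$ are bounded.

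\begin{lemma}\label{lem:gain}
There is $r_*\ge1$ such that, whenever $r\ge r_*$ and $\pi\in\Pi_\mu$ satisfies $d\pi/d\pi[r]\le e^2$,
\[
d^\pi_\beta(\psi^2)\le12\qquad\text{and}\qquad\gamma\,\nu^\pi(k^\pi)\ge36r .
\]
\end{lemma}
\begin{proof}
Let $\ell:=r^{1/4}$. Below, $o(1)$ refers to $r\to\infty$ and is uniform over the states and policies considered. A set of actions of probability $o(1)$ under $\pi[r](\cdot|s)$ also has probability $o(1)$ under $\pi(\cdot|s)$.

\emph{The state is of order $\ell$.} Let $\mu_r\propto e^{-ru}\mu$. On $[\ell,\ell+1]$ we have $ru(a)+a^2/2\le\ell^2+\ell+1$, so $\mu(e^{-ru})\ge\frac13e^{-\ell^2-\ell-1}$. For $\ell\ge2$ we have $ru\ge2\ell^2$ on $\{a\le\ell/2\}$, while $\mu(a\ge2\ell)\le e^{-2\ell^2}$. Therefore $\mu_r([\ell/2,2\ell])=1-o(1)$.

For $s\le\bar s$ we have $\pi[r](\cdot|s)=\mu_r$. For every $s$, the density of $\pi[r](\cdot|s)$ with respect to $\mu_r$ is non-increasing in $a$. Thus $\pi[r](a>2\ell|s)\le\mu_r(a>2\ell)=o(1)$.

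Run the chain under $\pi$ from $s_0\sim\rho$. The laws of $s_0$ and of the noise do not depend on $r$. Hence $\max_{j<m}s_j\le2m\ell$ with probability $1-o(1)$, and $s_1\in[\ell/3,3\ell]$ with probability at least $1/2-o(1)$. It follows that
\begin{equation}\label{eq:where}
\nu^\pi(s>2m\ell)\le\gamma^m+o(1),\qquad\nu^\pi\big([\ell/3,3\ell]\big)\ge\gamma(1-\gamma)/2-o(1).
\end{equation}

\emph{The feature is small on-policy.} If $s\le\bar s+1$, then $\psi(s,\cdot)\le2$ on the fixed set $\{a\le-\Lambda(\bar s+1)^2\}$. Hence $\pi[r](\psi>3|s)=O(e^{-r})$.

Now let $\bar s+1\le s\le2m\ell$ and $t:=\Lambda s^2\ge s$. On $B:=(-\infty,-t]$ we have $\psi(s,\cdot)\le2$, and
\[
\mu(B)\ge\tfrac13e^{-2t^2}\ge\tfrac13e^{-(H-2)r}.
\]
For $a\ge s-t$ we have $\psi(s,a)\ge H+1$, so
\begin{equation}\label{eq:beyond}
\pi[r](a\ge s-t\,|\,s)\le e^{-(H-1)r}/\mu(B)\le3e^{-r}.
\end{equation}
Translation by $-s$ maps the remaining interval $(-t,s-t)$ into $B$, and lowers the Gaussian density by a factor of at most $e^{ts+s^2/2}\le e^{2ts}$. Therefore
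\[
\pi[r]\big(-t<a<s-t,\ \psi>3\,\big|\,s\big)\le e^{-r+2ts}\le\exp\big(-r+16m^3\Lambda r^{3/4}\big)=o(1).
\]
We conclude that $\pi(\psi>3|s)=o(1)$ for all $s\le2m\ell$. By Lemma~\ref{lem:occ}(a) and \eqref{eq:where},
\[
d^\pi_\beta(\psi^2)\le9+\bar\psi^2\big(\beta(s>\bar s)+\gamma^m+o(1)\big)\le11+o(1).
\]

\emph{The entropy is large.} Let $s\in[\ell/3,3\ell]$. For large $r$ the bound \eqref{eq:beyond} applies, and $\mu(a<s-t)\le e^{-(t-s)^2/2}$. Lemma~\ref{lem:gibbs}(c) gives
\[
k^\pi(s)\ge(1-o(1))\,t^2/2\ge(1-o(1))\,\Lambda^2r/162 .
\]
With \eqref{eq:where} we get $\gamma\nu^\pi(k^\pi)\ge(1-o(1))\,110^2r/324$, and $110^2/324>36$.
\end{proof}

Set $C_*:=3\bar\psi^2r_*$. In all three parts of the theorem $c\ge0$. If $\|f_n\|\le1$ and $r_n\ge r_*$, then Lemma~\ref{lem:gain} applies to $\pi^n$, and \eqref{eq:ab} gives
\begin{equation}\label{eq:gain}
\mathsf a(\pi^n)\le12,\qquad\mathsf b(\pi^n)\ge\gamma\nu^{\pi^n}(k^{\pi^n})\ge36r_n,\qquad X(\pi^n)\ge3r_n .
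\end{equation}
By \eqref{eq:value}, blow-up of $r_n$ implies blow-up of $\mathrm K_n$ and $V^{\pi^n}_\tau(\rho)$.

\emph{Parts (i) and (ii).} Let $y_n:=\min\{x_n/2,r_n\}$. In case (i) we have $X(\pi)\ge\inf c/(\tau\bar\psi^2)\ge3r_*$ for every $\pi$. By \eqref{eq:scalar}, $\liminf x_n\ge3r_*$ and $\liminf r_n\ge3r_*$. Hence $y_n\ge r_*$ and $\|f_n\|\le1$ for large $n$. In case (ii) these two inequalities hold at $n=0$. Whenever they hold, \eqref{eq:scalar} and \eqref{eq:gain} give
\[
x_{n+1}\ge2(1-q_n)y_n+3q_ny_n\ge(2+h\Gamma)y_n,\qquad r_{n+1}\ge(1+\alpha)y_n .
\]
Thus $y_{n+1}\ge(1+\min\{h\Gamma/2,\alpha\})y_n$ from then on, and both $x_n$ and $r_n$ blow up.

\emph{Part (iii).} Take $w^0=0$. With $\psi=\psi(s,a)$ and $\psi'=\psi(s',a')$, the sampled step is
\[
x_{n+1}=(1-h'\psi^2)x_n+h'\psi\big(\gamma\psi'x_n+c(s,a)/\tau+\gamma k^{\pi^n}(s')\big).
\]
Since $x_0\ge0$, we have $x_n\ge0$ and $x_{n+1}\ge(1-h'\psi^2)x_n+3r_*h'\psi^2$, where $h'\le h'\psi^2\le1$. After a deterministic time we therefore have $r_n\ge r_*$ and $\|f_n\|\le1$ on every sample path. From that time on, \eqref{eq:gain} and the bound $k^{\pi^n}\le\bar\psi r_n+2$ give
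\[
\E_n[x_{n+1}-x_n]\ge h'(36r_n-12x_n),\qquad|x_{n+1}-x_n|\le Ch'(x_n+r_n).
\]
Here $\E_n$ is the expectation given the past, and $C$ depends only on $\bar\psi$ and $\|c\|/\tau$.

Note that $48h'\le1$. Let $\omega:=\alpha\big(1/(24h')-1\big)$ and $z_n:=r_n+\omega x_n$. Then
\[
z_{n+1}-z_n=\alpha(x_n-r_n)+\frac{\alpha}{24h'}(x_{n+1}-x_n).
\]
Put $Y_n:=(z_{n+1}-z_n)/z_n$ and $v_n:=\alpha(x_n+r_n)/z_n$. The last two displays give
\[
\E_nY_n\ge v_n/2,\qquad|Y_n|\le C'v_n,\qquad C':=1+C/24 .
\]
The number $v_n$ lies between $\alpha$ and $\alpha/\omega$, and $\alpha/\omega\in[24h',48h']$. Suppose that $\max\{\alpha,48h'\}\le1/(4C'^2)$. Then $|Y_n|\le1/4$, and $\log(1+Y_n)\ge Y_n-Y_n^2$ yields
\[
\E_n[\log z_{n+1}-\log z_n]\ge v_n/2-C'^2v_n^2\ge\tfrac14\min\{\alpha,24h'\}.
\]
The increments of $\log z_n$ are bounded, so $z_n$ blows up almost surely by the strong law of large numbers for martingales. Finally $r_n\ge\alpha x_n$ for $n\ge1$, so $r_n\ge z_n/(1+\omega/\alpha)$, and $r_n$ blows up almost surely as well. \qed

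\end{document}
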